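# The Constrained Minimum Weighted Sum of Job Completion Times Problem Is Strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of sequencing jobs on one machine so that one weighted sum of completion times is minimized while a second one stays within a budget. Levin and Woeginger showed that this problem is NP-hard in the ordinary sense. We prove that it is NP-hard in the strong sense. Unless P=NP, it therefore has no pseudo-polynomial algorithm and no fully polynomial time approximation scheme, even if the scheme may exceed the budget by a factor of $1+\varepsilon$. Hardness holds in each of three special cases: the budgeted sum is unweighted; the jobs belong to two competing agents, one of them unweighted; there are only two distinct processing times. We also show that it is strongly NP-complete to decide whether a single weighted sum of completion times can take a prescribed value, and that the min-max and min-sum problems with two scenarios are strongly NP-hard.

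## 1 Introduction

A single machine has to process a finite set of jobs, starting at time zero and without idling. Job $j$ has a positive integer length $p_j$ and two non-negative integer weights $w_j$ and $u_j$. A schedule $\pi$ is an ordering of the jobs, and $C_j^\pi$ is the time at which it finishes job $j$. For any vector $f$ of job weights we write $f(\pi)=\sum_j f_jC_j^\pi$. Given an integer budget $U$, the *constrained minimum weighted sum of job completion times problem* (CWSCT) of Levin & Woeginger [9] is

$$\text{minimize } w(\pi)\quad\text{subject to}\quad u(\pi)\le U. \tag{1}$$

The decision version has a second bound $W$, and asks for a schedule with $w(\pi)\le W$ and $u(\pi)\le U$.

Either criterion alone is minimized by sorting (Smith [15]). Together they can encode PARTITION [9]. This leaves open whether CWSCT behaves like the knapsack problem, which is hard only because of large numbers and which has a fully polynomial time approximation scheme (FPTAS).

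**Our Results.** In Sections 2 and 3 we prove that CWSCT is strongly NP-hard, even under any one of the following restrictions.

* **(a)** *Unweighted budget.* All jobs have $u_j=1$ and $w_j>0$.
* **(b)** *Two competing agents.* Every job has either $u_j=0$ and $w_j>0$, or $u_j=1$ and $w_j=0$. In the notation of [1], this is the problem $1\,\|\,\sum w_jC_j^A:\sum C_j^B$.
* **(c)** *Two job lengths.* All weights are positive, and $p_j\in\{1,L\}$ for an integer $L$ that is part of the input.

A *bicriteria FPTAS* is an algorithm that, for a feasible instance and $\varepsilon>0$, finds a schedule with $w(\pi)\le(1+\varepsilon)\mathrm{OPT}$ and $u(\pi)\le(1+\varepsilon)U$ in time polynomial in the input size and $1/\varepsilon$. Unless P=NP, none of the three cases has one. In particular, the trade-off curve between the two criteria has no FPTAS.

Section 4 proves strong NP-hardness for the exact version of Smith's problem, and for its min-max and min-sum versions with two scenarios. Section 5 classifies all restrictions of CWSCT that bound the numbers of distinct lengths and weights. Each of them either contains case (a), its mirror image, or case (c), or else can be solved in pseudo-polynomial time by known methods (randomized ones, when only the lengths are restricted and they are all equal).

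The proof has two parts. First we show that sequencing is strongly NP-hard when jobs pay for their delay on two different clocks. Then we simulate the two clocks on one machine. For this we choose weights that force the budget to be met with equality, and read the resulting equation digit by digit.

**Known Results.** Besides proving ordinary NP-hardness, Levin & Woeginger [9] put forward a Lagrangian approximation scheme whose running time is exponential in $1/\varepsilon$. Our results do not depend on it.

Agnetis, Mirchandani, Pacciarelli & Pacifici [1] study two competing agents that are both unweighted. They prove ordinary NP-hardness and give a pseudo-polynomial algorithm. Lee, Choi, Leung & Pinedo [8] obtain an FPTAS for this case through shortest paths. Oron, Shabtay & Steiner [12] prove NP-hardness for two weighted agents with unit jobs. Hermelin, Kubitza, Shabtay, Talmon & Woeginger [6] reduce PARTITION to case (b) with a single job for the second agent.

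In scheduling with scenarios, Yang & Yu [16] prove ordinary NP-hardness of min-max total completion time with two scenarios. Strong NP-hardness and inapproximability are known when the number of scenarios is part of the input; see Mastrolilli, Mutsanas & Svensson [10], Kasperski & Zieliński [7], and the survey [14]. We know of no earlier strong hardness result for a fixed number of weighted completion time criteria on one machine without further constraints.

Papadimitriou & Yannakakis [13] derive an FPTAS for the trade-off curve of a linear combinatorial problem from a pseudo-polynomial algorithm for its exact version. This applies to shortest paths and spanning trees, and with randomization to matchings. Unless P=NP, Smith's problem has neither the exact algorithm nor the FPTAS.

## 2 Sequencing with Two Clocks

An instance of the auxiliary problem TWO-CLOCKS consists of $n$ *items* and $m$ *markers*. Item $j$ carries two numbers $\alpha_j$ and $\beta_j$, and the markers carry numbers $h_1\le h_2\le\dots\le h_m$. These numbers may have either sign. We put $H(t)=h_1+\dots+h_t$ and $H(0)=0$.

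An *arrangement* is a linear order of all items and markers in which the markers appear in the order $1,\dots,m$. The *rank* $\rho_j\in\{1,\dots,n\}$ of item $j$ is its position among the items. Its *slot* $t_j\in\{0,\dots,m\}$ is the number of markers in front of it. The cost of the arrangement is

$$\Phi=\sum_{j=1}^n\bigl(\alpha_j\rho_j+\beta_jt_j+H(t_j)\bigr). \tag{2}$$

We call $\beta_jt_j+H(t_j)$ the *slot cost* of item $j$. The question is whether some arrangement costs at most a given bound $\Phi^*$.

We reduce from PLANAR MONOTONE RECTILINEAR 3-SAT, which is NP-complete by de Berg & Khosravi [2]. An instance has variables $x_1,\dots,x_\nu$ and $k\ge1$ distinct clauses, each with at most three literals. Every clause is *positive* (no literal is negated) or *negative* (all literals are negated). The instance comes with a crossing-free drawing in which the variables lie in order on a line, the positive clauses are attached from above, and the negative clauses from below.

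Call a family of sets of integers *non-crossing* if there are no $s_1<s_2<s_3<s_4$ with $s_1,s_3$ in one member and $s_2,s_4$ in another. All we need from the drawing is that the index sets of the positive clauses are non-crossing, and that the same holds for the negative clauses.

Our first lemma is a variant, with small integer heights, of the classical fact that subdivisions of a convex polygon are regular (see [3]).

**Lemma 1.** *Let $\mathcal X$ be a non-crossing family of non-empty subsets of $\{0,\dots,\nu\}$, each of size at most three. In polynomial time one can compute a function $g:\{0,\dots,\nu\}\to\mathbb Z$ with $g(0)=0$, and integers $a_X\ge1$, $b_X$, $c_X$ for every $X\in\mathcal X$, such that*

$$\varphi_X(s):=g(s)+a_Xs^2+b_Xs+c_X$$

*is zero for $s\in X$ and at least one for $s\notin X$. All these numbers are polynomially bounded in $\nu$.*

*Proof.* Let $E$ be the set of pairs $e=(y,z)$ with $y\le z$ such that some member of $\mathcal X$ contains both $y$ and $z$. Put $q_e(s)=(s-y)(s-z)$.

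On a member $X$, the polynomial $q_e$ cannot take both a negative and a positive value. Otherwise $X$ would have one element strictly between $y$ and $z$ and another one outside $[y,z]$. As $|X|\le3$, the member containing $y$ and $z$ would be different from $X$ and would cross it.

Let $\sigma_{e,X}\in\{-1,0,1\}$ be the sign of $\sum_{s\in X}q_e(s)$, and define

$$\varphi_X(s)=\sum_{e\in E}\bigl(|q_e(s)|-\sigma_{e,X}\,q_e(s)\bigr).$$

Every term is a non-negative integer and vanishes on $X$. For $s\notin X$ we exhibit a positive term.

* If $|X|\le2$, take $e=(\min X,\max X)$. Then $\sigma_{e,X}=0$ and $q_e(s)\neq0$.
* If $|X|=3$ and $s$ lies between two consecutive elements of $X$, let $e$ be that pair. Then $\sigma_{e,X}=1$ and $q_e(s)<0$.
* If $|X|=3$ and $s\notin[\min X,\max X]$, take $e=(\min X,\max X)$. Then $\sigma_{e,X}=-1$ and $q_e(s)>0$.

Finally let $g(s)=\sum_{e}(|q_e(s)|-|q_e(0)|)-(|E|+1)s^2$. Then $\varphi_X-g$ is a quadratic polynomial with integer coefficients. Its leading coefficient is $|E|+1-\sum_e\sigma_{e,X}\ge1$. All numbers are $O(\nu^4)$. ∎

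We represent a positive clause by the set $X$ of all $i-1$ for which $x_i$ occurs in it. We represent a negative clause by the set $X$ of all $i$ for which $\neg x_i$ occurs in it. Applying Lemma 1 to the two families separately gives functions $g^+$ and $g^-$, and data $a_X,b_X,c_X,\varphi_X$ for every clause. Let $\Gamma$ be the maximum of $\nu$ and all the numbers $|g^\pm(s)|$, $a_X$, $|b_X|$. Set

$$\mu=8\Gamma k(k+1),\qquad K=4\mu^2\Gamma^4,\qquad \delta=\frac{2\mu\Gamma}{K}=\frac1{2\mu\Gamma^3}.$$

Starting from $F_0=0$, define for $s=0,\dots,\nu$

$$\tau_s=F_s-\mu g^-(s),\qquad F_{s+1}=\tau_s+K-\mu g^+(s). \tag{3}$$

Then $\tau_0=0$. All differences $\tau_s-\tau_{s-1}$ and $F_{s+1}-F_s$ lie between $(1-\delta)K$ and $(1+\delta)K$. In particular they are at least $K/2\ge\mu$.

One may picture (3) as a staircase in the plane of slots and ranks. Its lower corners $(\tau_s,F_s)$ record $g^-$, and its upper corners $(\tau_s,F_{s+1})$ record $g^+$. The truth value of $x_i$ will decide whether the $i$th horizontal step is raised by $\mu$. Positive clauses will profit from a raised upper corner, and negative clauses from a lower corner that is not raised.

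We use $m=\tau_\nu$ markers, with

$$h_l=(2i-1)/K\qquad\text{for }\tau_{i-1}<l\le\tau_i,\quad i=1,\dots,\nu.$$

The data are rational for now and will be rounded at the end. We call slot $\tau_s$ *station* $s$. The function $H$ is affine between consecutive stations, and

$$|\tau_s/K-s|\le\delta s,\qquad |H(\tau_s)-s^2|\le\delta s^2. \tag{4}$$

There are three kinds of items.

* For each variable $x_i$ there are $\mu$ *variable items* with $\alpha=0$ and $\beta=-(2i-1)/K$. Their *home* stations are $i-1$ and $i$.
* For each station $s$ there are *anchor items* with $\alpha=0$ and $\beta=-2s/K$, whose home is $s$. Their number is $F_1$ for $s=0$, and $F_{s+1}-F_s-\mu$ for $s\ge1$.
* For each clause $X$ there is one *clause item*. With $\eta=-1$ for a positive clause and $\eta=1$ for a negative clause, it has
$$\alpha=\frac{\eta}{\mu a_X},\qquad \beta=\frac1{a_X}\Bigl(\frac{b_X}{K}-\frac{\eta}{\mu}\Bigr).$$

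Variable items and anchor items are called *frame items*. The cost of a frame item depends only on its slot. From station $i-1$ to station $i$ it changes by $(\tau_i-\tau_{i-1})/K$ times the integer $K\beta+2i-1$. Hence, among all stations, a frame item is cheapest at its home stations, and at any other station it pays at least $1/2$ more.

Now consider the item of clause $X$ at station $s$ with rank $\rho$, and let $\gamma$ be its cost. By (4),

$$a_X\gamma=\eta\,\frac{\rho-\tau_s}{\mu}+a_Xs^2+b_Xs+r,\qquad\text{where } |r|\le2\delta\Gamma^3=\frac1\mu.$$

Put $\kappa_X=-(c_X+1+K/\mu)/a_X$ for a positive clause, and $\kappa_X=-c_X/a_X$ for a negative clause. Substituting (3) gives

$$a_X(\gamma-\kappa_X)=\begin{cases}\varphi_X(s)+(F_{s+1}+\mu-\rho)/\mu+r&\text{for a positive clause,}\\[2pt] \varphi_X(s)+(\rho-F_s)/\mu+r&\text{for a negative clause.}\end{cases} \tag{5}$$

Let $\Phi_0$ be the sum of all $\kappa_X$ and of the home costs of all frame items.

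**Lemma 2.** *If the formula is satisfiable, then some arrangement costs at most $\Phi_0+1/(8\Gamma)$. Otherwise every arrangement costs at least $\Phi_0+3/(8\Gamma)$.*

*Proof.* Suppose that some slot other than a station contains items. Shift all these items together, keeping all ranks. The cost is an affine function of the shift until they reach a station or another occupied slot, so one of the two directions does not increase it. This step reduces the number of occupied slots that are not stations. Hence we only need to consider arrangements with all items at stations.

In such an arrangement, let $d$ be the number of frame items that are not at home. Let $\mu y_i$ be the number of items of variable $x_i$ at station $i-1$, and put $y_0=y_{\nu+1}=0$. For $0\le s\le\nu+1$, let $N_s$ be the number of frame items at stations smaller than $s$. If $d=0$, our choice of the numbers of anchor items gives $N_s=F_s+\mu y_s$. In general we can send the $d$ stray items home, using station $i$ for items of $x_i$. This changes no $y_i$ and changes $N_s$ by at most $d$. Therefore

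$$|N_s-F_s-\mu y_s|\le d. \tag{6}$$

Assume first that there is a satisfying assignment. Put all frame items at home, with $y_i=1$ for true variables and $y_i=0$ for false ones.

* For a positive clause, choose a true variable $x_i$ in it. Place the clause item at station $s=i-1$, behind all frame items of that station. Then $\varphi_X(s)=0$ and $\rho>F_{s+1}+\mu$.
* For a negative clause, choose a false variable $x_i$ in it. Place the clause item at station $s=i$, in front of all frame items of that station. Then $\varphi_X(s)=0$ and $\rho\le F_s+k$.

By (5) and $a_X\ge1$, every clause item costs at most $\kappa_X+(k+1)/\mu$. The total cost is at most $\Phi_0+k(k+1)/\mu=\Phi_0+1/(8\Gamma)$.

Now assume that the formula is unsatisfiable. A clause item at station $s$ has $N_s<\rho\le N_{s+1}+k$. Put $\psi_X=\varphi_X(s)+1-y_{s+1}$ for a positive clause, and $\psi_X=\varphi_X(s)+y_s$ for a negative clause. Then $\psi_X\ge0$. From (5), (6) and $1\le a_X\le\Gamma$ we get

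$$\gamma-\kappa_X\ \ge\ \frac{\psi_X}{\Gamma}-\frac{d+k+1}{\mu}.$$

Set $x_i$ to true if and only if $y_i\ge1/2$. Some clause $X$ is violated, and this clause has $\psi_X\ge1/2$. Indeed, if its item is at a station $s\notin X$, then $\varphi_X(s)\ge1$. If $s\in X$, then $y_{s+1}<1/2$ for a positive clause, and $y_s\ge1/2$ for a negative clause. Summing over all items and using $\mu\ge2k$, we obtain

$$\Phi\ \ge\ \Phi_0+\frac d2+\frac1{2\Gamma}-\frac{k(d+k+1)}{\mu}\ \ge\ \Phi_0+\frac3{8\Gamma}.\qquad ∎$$

To make the data integral, multiply all $\alpha_j,\beta_j,h_l$ by $\Lambda=4\Gamma n(n+2m)$ and round down. The $h_l$ remain non-decreasing. An arrangement of old cost $\Phi$ now has an integer cost in the interval $(\Lambda\Phi-\Lambda/(4\Gamma),\ \Lambda\Phi]$. By Lemma 2, the bound $\Phi^*=\lfloor\Lambda\Phi_0+\Lambda/(8\Gamma)\rfloor$ can be met if and only if the formula is satisfiable. The numbers $n$ and $m$ and the absolute values of all data are polynomially bounded in the size of the formula. We have proved the following.

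**Theorem 1.** *TWO-CLOCKS with integer data is strongly NP-complete.*

## 3 Strong NP-hardness

We will turn items and markers into jobs. The two criteria of the resulting instance will involve four statistics of an arrangement:

$$T=\sum_jt_j,\qquad S=\sum_j\beta_jt_j,\qquad G=\sum_j\beta_j\rho_j,\qquad R=\sum_j\bigl(\alpha_j\rho_j+H(t_j)\bigr).$$

Note that $\Phi=R+S$. In order to write down a budget, we must know the values of $T$, $S$ and $G$ in advance. The next lemma arranges this.

**Lemma 3.** *From an integer instance of TWO-CLOCKS written in unary, one can compute in polynomial time a new integer instance and integers $T^*,S^*,G^*,R^*$, all in unary, with the following properties.*

1. *If the old instance has answer YES, then some arrangement of the new instance has $T=T^*$, $S=S^*$, $G=G^*$ and $R\le R^*$.*
2. *If the old instance has answer NO, then every arrangement of the new instance has $R+S>R^*+S^*$.*

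*Proof.* Let $\sigma=\max\{1,h_m,|\beta_1|,\dots,|\beta_n|\}$ and $D=3\sigma n(n+m)$. Append $2D$ markers with value $\sigma$, followed by $2D$ markers with value $\sigma+1$. Add three items $I_1,I_2,I_3$ with $\beta$-values $-\sigma$, $-\sigma-1$, $-\sigma-2$, and $2D$ *fillers* with $\beta$-value $-\sigma-1$. All new items get the $\alpha$-value $\alpha_{\min}=\min_j\alpha_j$.

The slot cost of an old item is non-decreasing for $t\ge m$. The slot cost of $I_1$ is minimal on $[m,m+2D]$. The slot costs of $I_2$ and the fillers are minimal on $[m+2D,m+4D]$. The slot cost of $I_3$ is minimal at $m+4D$.

Given an old arrangement and integers $\xi_1,\xi_2,\xi_3\in[-D,D]$, we define its *extension* as follows. Old items keep their ranks and slots. Item $I_1$ gets rank $n+1$ and slot $m+D+\xi_1$. Item $I_2$ gets rank $n+2$ and slot $m+3D+\xi_2$. The other new items go to slot $m+4D$, with $I_3$ at rank $n+3+D+\xi_3$. Every new item has minimal slot cost, and all of them have the same $\alpha$-value. So extending raises the cost by a constant $\kappa$ that depends neither on the arrangement nor on $\xi$.

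Let $T^*,S^*,G^*$ be the contributions of the new items to the first three statistics for $\xi=0$. Let $R^*=\Phi^*+\kappa-S^*$. If the old arrangement has statistics $T,S,G$, then those of its extension are

$$T^*+T+\xi_1+\xi_2,\qquad S^*+S-\sigma\xi_1-(\sigma+1)\xi_2,\qquad G^*+G-\xi_3.$$

They equal $T^*,S^*,G^*$ for $\xi_2=S+\sigma T$, $\xi_1=-T-\xi_2$ and $\xi_3=G$. These three numbers lie in $[-D,D]$, because $0\le T\le nm$, $|S|\le\sigma nm$ and $|G|\le\sigma n^2$. If the old arrangement costs at most $\Phi^*$, this extension has $R\le R^*$. This proves the first claim.

Conversely, take any arrangement of the new instance. Delete the new items and markers, and extend the resulting old arrangement. No old item gets a larger rank. The rank part of the cost equals a constant plus $\sum_{j\text{ old}}(\alpha_j-\alpha_{\min})\rho_j$, so it does not increase. An old item moves from slot $t_j$ to slot $\min\{t_j,m\}$, and every new item moves to one of its cheapest slots. So no slot cost increases either. The given arrangement thus costs at least $\kappa$ plus the old optimum. In a NO-instance this exceeds $\kappa+\Phi^*=R^*+S^*$. ∎

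We also need two standard facts about schedules. The first one, which also underlies the reductions in [6, 9], is that

$$p(\pi)=\sum_jp_jC_j^\pi=\sum_{i\le j}p_ip_j=:P \tag{7}$$

does not depend on $\pi$. The second one is an exchange rule.

**Lemma 4.** *Let all weights be non-negative, and let jobs $i,j$ satisfy $p_i\le p_j$, $w_i\ge w_j$ and $u_i\ge u_j$. If $j$ precedes $i$, then exchanging the two jobs increases neither $w(\pi)$ nor $u(\pi)$.*

*Proof.* No other job is delayed. After the exchange, $i$ completes no later than $j$ did, and $j$ completes when $i$ did. So $w(\pi)$ changes by at most $(w_i-w_j)(C_j^\pi-C_i^\pi)\le0$. The same holds for $u$. ∎

Now take an instance produced by Lemma 3, and write $n$ and $m$ for its numbers of items and markers. Let $\Delta$ be the maximum of $n+m$ and the absolute values of all $\alpha_j,\beta_j,h_l$ and of $T^*,S^*,G^*,R^*$. In every arrangement, all four statistics have absolute value at most $\Delta^3$. Put

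$$L=10\Delta^4,\qquad M=L^2.$$

We create one job for every item $j$ and one for every marker $l$. The table gives their lengths, their $u$-weights, auxiliary weights $f$, and two parameters $\theta$ and $\lambda$.

| | case (a) | case (b) | case (c) |
|---|---|---|---|
| $p$ of item $j$ | $L+1+\beta_j$ | $M(L+\beta_j)$ | $L$ |
| $p$ of marker $l$ | $1$ | $M+h_l$ | $1$ |
| $u$ of item $j$ | $1$ | $0$ | $L+\beta_j$ |
| $u$ of marker $l$ | $1$ | $1$ | $1$ |
| $f$ of item $j$ | $\alpha_j-\beta_j$ | $\alpha_j$ | $\alpha_j$ |
| $f$ of marker $l$ | $-h_l$ | $-h_l$ | $-h_l$ |
| $\theta$ | $1$ | $M$ | $1$ |
| $\lambda$ | $3M$ | $1$ | $3M$ |

In all three cases the vector of $w$-weights is

$$w=f-Mu+\lambda p. \tag{8}$$

In cases (a) and (c), every job $i$ has $0<u_i\le2p_i$, and hence $w_i\ge M-2\Delta>0$. In case (b), a marker has $w$-weight $-h_l-M+(M+h_l)=0$, and an item has $w$-weight $\alpha_j+p_j>0$. So the three instances obey the restrictions (a), (b) and (c) of the introduction.

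Along the markers $1,\dots,m$, the lengths are non-decreasing, the $w$-weights are non-increasing, and the $u$-weights are equal. By Lemma 4 we may restrict attention to schedules that run the markers in this order. These schedules are exactly the arrangements.

**Lemma 5.** *There is a constant $c$, computable in polynomial time, such that every arrangement $\pi$ satisfies*

$$u(\pi)=c+\theta Z\qquad\text{and}\qquad f(\pi)=\theta(LY+r)\ \text{ for some } r \text{ with }|r|<L/2.$$

*Here $Z$ and $Y$ are the following integers.*

| | case (a) | case (b) | case (c) |
|---|---|---|---|
| $Z$ | $-(LT+G+S)$ | $-(LT+S)$ | $LG+S$ |
| $Y$ | $R-G-nH(m)$ | $R-nH(m)$ | $R-nH(m)$ |

*Proof.* Let $\mathrm{pos}_i$ be the position of job $i$ in $\pi$. An item $j$ has $\mathrm{pos}_j=\rho_j+t_j$. The sum of all positions and the sum of all ranks are constant. In case (a) this gives

$$u(\pi)=\sum_ip_i(n+m+1-\mathrm{pos}_i)=\text{const}-\sum_j(L+\beta_j)(\rho_j+t_j)=\text{const}-(LT+G+S).$$

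In case (b), item $j$ delays $m-t_j$ markers, and so

$$u(\pi)=\text{const}+\sum_jM(L+\beta_j)(m-t_j)=\text{const}-M(LT+S).$$

In case (c), equation (7) gives $u(\pi)=P+\sum_j\beta_j(L\rho_j+t_j)=P+LG+S$.

For the second statement, let $n_i$ be the number of items up to and including job $i$. Then

$$\sum_if_in_i=\sum_jf_j\rho_j-\sum_lh_l\,|\{j:t_j<l\}|=\sum_j\bigl(f_j\rho_j+H(t_j)-H(m)\bigr)=Y. \tag{9}$$

In all three cases, $p_i/\theta$ is within $2\Delta$ of $L$ for an item, and within $2\Delta$ of zero for a marker. Thus $|C_i^\pi/\theta-Ln_i|\le2\Delta^2$. There are at most $\Delta$ jobs, each with $|f_i|\le2\Delta$. Hence $|f(\pi)/\theta-LY|\le4\Delta^4<L/2$. ∎

Let $Z^*$ and $Y^*$ be the values that $Z$ and $Y$ take at $(T^*,S^*,G^*,R^*)$. We complete the instance with the integer bounds

$$U=c+\theta Z^*,\qquad W=\lambda P-MU+\theta(LY^*+L/2).$$

**Lemma 6.** *An arrangement $\pi$ satisfies both $u(\pi)\le U$ and $w(\pi)\le W$ if and only if $Z=Z^*$ and $Y\le Y^*$.*

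*Proof.* The first bound says that $Z\le Z^*$. By (7), (8) and Lemma 5,

$$\frac{w(\pi)-W}{\theta}=M(Z^*-Z)+L(Y-Y^*)+\Bigl(r-\frac L2\Bigr). \tag{10}$$

The last term lies strictly between $-L$ and $0$. Moreover $|Y-Y^*|\le4\Delta^3\le L-1$. If $Z<Z^*$, then (10) exceeds $L^2-L(L-1)-L=0$, and the second bound fails. If $Z=Z^*$, then (10) is non-positive exactly when the integer $Y-Y^*$ is non-positive. ∎

Suppose that the original TWO-CLOCKS instance has answer YES. The arrangement from the first part of Lemma 3 has $Z=Z^*$ and $Y\le Y^*$, so it meets both bounds.

Conversely, suppose that some arrangement meets both bounds. By Lemma 6 it has $Z=Z^*$ and $Y\le Y^*$.

* In case (a), the equation $Z=Z^*$ shows that $L$ divides $(G+S)-(G^*+S^*)$. This number has absolute value at most $4\Delta^3<L$, so it is zero. Adding $R-G\le R^*-G^*$ gives $R+S\le R^*+S^*$.
* In cases (b) and (c), the same divisibility argument gives $S=S^*$. Together with $R\le R^*$, this again gives $R+S\le R^*+S^*$.

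By the second part of Lemma 3, the original instance has answer YES.

All numbers in the construction are polynomially bounded. We may assume $U,W\ge1$, since otherwise the answer is trivially NO, and we can test feasibility of the budget with Smith's rule. Suppose that we run a bicriteria FPTAS with $\varepsilon=1/(U+W)$. By integrality, it returns a schedule that meets both bounds whenever one exists, and it takes polynomial time. This completes the proof of our main result.

**Theorem 2.** *The decision version of CWSCT is strongly NP-complete under each one of the restrictions (a), (b) and (c). Unless P=NP, none of these three cases has a pseudo-polynomial algorithm or a bicriteria FPTAS.*

## 4 Exact Values and Two Scenarios

The exact version of Smith's problem has a single weight vector $v$ and a target $V$, and asks for a schedule with $v(\pi)=V$. To prove it hard, we turn the two inequalities of case (c) into equations and pack them into the digits of one number.

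Take an instance of case (c) with total job length $P_0$, and let $P$ be as in (7). Add $2\max\{U,W\}+2$ new jobs of unit length, and call two of them $y$ and $z$. We define three weight vectors and three targets. Weights that are not mentioned are zero.

* The vector $w'$ is $2w_j$ on old jobs and $1$ on $y$. Its target is $W'=2W+P_0+1$.
* The vector $u'$ is $2u_j$ on old jobs and $1$ on $z$. Its target is $U'=2U+P_0+2$.
* The vector $p'$ is $p_j$ on old jobs. Its target is $P$.

By (7), the third target is met if and only if all old jobs precede all new jobs. Consider such a schedule, and let $\pi$ be its order of the old jobs. It meets the other two targets if and only if

$$C_y=P_0+1+2\bigl(W-w(\pi)\bigr)\quad\text{and}\quad C_z=P_0+2+2\bigl(U-u(\pi)\bigr).$$

Since $C_y,C_z\ge P_0+1$, these equations imply $w(\pi)\le W$ and $u(\pi)\le U$. Conversely, let $\pi$ meet both bounds. Then the two prescribed completion times lie in the range occupied by the new jobs, and they differ in parity. So they can be realized together.

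Choose a polynomially bounded integer $B$ that exceeds $W'$, $U'$ and every value of the criteria $w'$ and $u'$. Let $\bar P$ be the constant (7) for the enlarged job set, and put

$$v=w'+Bu'+B^2p'+p,\qquad V=W'+BU'+B^2P+\bar P.$$

All weights $v_j$ are positive. Comparing digits in base $B$ shows that a schedule has $v$-value $V$ if and only if it meets all three targets.

**Theorem 3.** *It is strongly NP-complete to decide whether some schedule without idle time has total weighted completion time exactly $V$. This holds even for positive weights and two distinct job lengths.*

We turn to scheduling with scenarios. Each scenario specifies positive lengths and weights for the jobs. One job order must serve all scenarios, and its cost in a scenario is its total weighted completion time there.

First consider minimizing the larger of two scenario costs. From an instance of case (c), build two scenarios with the common lengths $p_j$ and the weights $Uw_j$ and $Wu_j$. Both costs are at most $UW$ if and only if $w(\pi)\le W$ and $u(\pi)\le U$. Moreover, the total weighted completion time does not change if we exchange lengths with weights and reverse the order. So hardness also holds for common weights and scenario-dependent lengths.

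Next consider minimizing the sum of two scenario costs. If the lengths or the weights are common to both scenarios, Smith's rule solves this problem. For the general case we reduce directly from TWO-CLOCKS. Let $f$ be as in case (a) of Section 3, and put $\beta_i=0$ for the markers. In the first scenario, every job $i$ has length $1$ and weight $\beta_i-f_i$. In the second scenario, items have length $2$, markers have length $1$, and job $i$ has weight $f_i$.

In the notation of Lemma 5, job $i$ completes at time $\mathrm{pos}_i$ in the first scenario and at time $\mathrm{pos}_i+n_i$ in the second. The two costs add up to

$$\sum_i\beta_i\,\mathrm{pos}_i+\sum_if_in_i.$$

Permuting the markers among their positions only affects the term $-\sum_lh_ln_l$. By the rearrangement inequality, the order $1,\dots,m$ is best. By (9), the sum then equals $(G+S)+(R-G-nH(m))=\Phi-nH(m)$. Finally, in each scenario we add a polynomially bounded multiple of the lengths to the weights, so that all weights become positive. By (7), this shifts the cost by a known constant.

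**Theorem 4.** *With two scenarios, the following problems are strongly NP-hard, and have no FPTAS unless P=NP.*

1. *Minimizing the larger of the two total weighted completion times. This holds even if the scenarios share their lengths and these take only two values, or share their weights and these take only two values.*
2. *Minimizing the sum of the two total weighted completion times, where both lengths and weights depend on the scenario. This holds even if all lengths are $1$ in the first scenario and lie in $\{1,2\}$ in the second.*

## 5 Where the Hardness Stops

Fix $k_p,k_w,k_u\in\{1,2,\dots\}\cup\{\infty\}$. Consider CWSCT with at most $k_p$ distinct lengths, at most $k_w$ distinct $w$-weights, and at most $k_u$ distinct $u$-weights. Two known methods cover every such restriction that Theorem 2 does not.

Suppose first that two of the three bounds are finite. We follow the approach of [1, 8]. Group the jobs into a constant number $q$ of classes according to the two bounded parameters. By Lemma 4, some optimal schedule runs each class sorted by the third parameter, that is, by non-decreasing length or by non-increasing weight.

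The set of jobs in a prefix of such a schedule is determined by the number of jobs taken from each class. These count vectors are the at most $(n+1)^q$ nodes of an acyclic graph, where $n$ is the number of jobs. An arc appends one job whose completion time is known, so it has a known $w$-cost and $u$-cost. Problem (1) becomes a shortest path problem with one budget constraint. This has a pseudo-polynomial algorithm and an FPTAS that respects the budget (Hassin [5]).

Suppose next that all jobs have the same length $p$. A schedule is then a perfect matching between jobs and positions. Give the pair of job $j$ and position $t$ the weight $pt(w_j+Bu_j)$, where $B=1+np\sum_jw_j$. The weight of a matching determines both $w(\pi)$ and $u(\pi)$. A perfect matching of prescribed weight, if there is one, can be found in randomized pseudo-polynomial time (Mulmuley, Vazirani & Vazirani [11]; see also [13]). We solve (1) by trying all weights. A recent preprint of Du [4] announces a deterministic algorithm for bipartite exact matching, which would remove the randomization.

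In all remaining cases, $k_p\ge2$ and at most one of the three bounds is finite. If $k_w=k_u=\infty$, the problem contains case (c). Otherwise $k_p=\infty$ and exactly one of $k_w,k_u$ is finite. The decision version is symmetric in $w$ and $u$, so it then contains case (a), possibly with the two criteria exchanged. We arrive at the following classification.

**Theorem 5.** *Fix bounds $k_p,k_w,k_u$ as above.*

1. *If at least two of them are finite, then CWSCT has a pseudo-polynomial algorithm and an FPTAS.*
2. *If $k_p=1$, then CWSCT has a randomized pseudo-polynomial algorithm.*
3. *In every other case, CWSCT is strongly NP-hard, and has no bicriteria FPTAS unless P=NP.*

The longer of the two lengths in case (c) grows polynomially with the instance. We do not know whether CWSCT remains strongly NP-hard when the lengths come from a fixed set such as $\{1,2\}$.
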